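# Density Deconvolution for Errors with a Common Root: A Sharp Comparison of Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is to be estimated, under mean integrated squared error on the real line, from observations perturbed by additive errors with known density $g$. If the characteristic function of $g$ has no zeros and decreases no faster than $|t|^{-\eta}$, kernel estimators attain the rate $n^{-(2\beta-1)/(2(\beta+\eta))}$ on Fourier smoothness classes of index $\beta$. Let $\kappa(g)$ be the infimum of the nonnegative numbers that can replace $\eta$ in this rate, for all $\beta$ at once, when arbitrary estimators are admitted. We prove that for two such error densities whose characteristic functions have the same modulus, the gains $\eta-\kappa$ differ at most by a factor of two. No moment or differentiability condition is needed. Every pair of gains permitted by this inequality is realized, in some order, by the sum and the difference of two iid. random variables with very heavy tails. For supersmooth errors we construct an example in which the sum admits the error-free rate, up to a factor $n^{o(1)}$, while the difference forces a logarithmic rate.

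Keywords: deconvolution, minimax rates, degree of ill-posedness, divisible densities, sums and differences.

AMS Mathematics Subject Classification: Primary 62G07; Secondary 62C20, 62G20.

## 1 Introduction

Optimal rates for density deconvolution go back to [4], [6] and [7]. Later lower bounds are found in [3], [12] and [13]; characteristic functions with zeros are treated in [2] and [8]; and [14] is a book on the subject. For non-vanishing characteristic functions, the usual $L_2$ upper bounds involve only the modulus of the characteristic function of the error. The matching lower bounds assume more, typically bounds on its derivatives or on the tails of the error. We determine how much the modulus alone says about the minimax rate.

We observe
$$Y_j=X_j+\epsilon_j,\qquad j=1,\dots,n,$$
where all $X_j,\epsilon_j$ are independent, the $\epsilon_j$ have the known density $g$, and the $X_j$ have an unknown density $f$ in
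$$\mathcal F^{\beta,a}=\Big\{\text{densities } f\in L_2(\mathbb R)\ \Big|\ \int_x^\infty|\Psi_f(t)|^2dt\le a\,x^{1-2\beta},\ \forall x>\omega_0\Big\}.$$
Here $\Psi_f$ is the Fourier transform, $\beta>\frac12$, and $a,\omega_0>0$ are fixed. Put
$$R_n(g,\beta)=\inf_{\hat f}\sup_{f\in\mathcal F^{\beta,a}}E_f\|\hat f-f\|_2^2,\qquad r_n(\beta,\kappa)=n^{-\frac{2\beta-1}{2(\beta+\kappa)}}.$$
For $\eta>0$, let $\mathcal E_\eta$ consist of the densities $g$ for which $\Psi_g$ has no zeros and $\liminf_{t\to\infty}t^\eta|\Psi_g(t)|>0$.

Hesse and Meister [10, Theorems 1 and 3] attain the rate $r_n(\beta,\eta)$ by an iterative procedure. They show it to be optimal under bounds on the derivatives of $\Psi_g$ [10, Theorem 2]. To measure how far their upper bound can be improved for a given $g\in\mathcal E_\eta$, we define
$$\kappa(g)=\inf\{\kappa\ge0\mid R_n(g,\beta)=O(r_n(\beta,\kappa))\text{ for every }\beta>\tfrac12\}\in[0,\eta].$$

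Our question comes from the way the iteration in [10] is accelerated. An isometry of $L_2$ turns the convolution operator $C_g$ into the root of $C_g^tC_g$, which is the Fourier multiplier $|\Psi_g|$. If $g=\zeta*\zeta$ is divisible, this root is convolution with the density $\gamma=\zeta*\zeta^-$, where $\zeta^-(x)=\zeta(-x)$. An error $Z_1+Z_2$ is thereby exchanged for $Z_1-Z_2$. The risk of a deconvoluting kernel estimator is the same for any two errors with a common root. What happens to the minimax risk?

We show that for $g_1,g_2\in\mathcal E_\eta$ with $|\Psi_{g_1}|=|\Psi_{g_2}|$,
$$\tfrac12\big(\eta-\kappa(g_1)\big)\le\eta-\kappa(g_2)\le2\big(\eta-\kappa(g_1)\big)\tag{1.1}$$
(Theorem 1). So the root decides whether $\kappa(g)=\eta$. For $\beta\ge\eta+\frac12$, we also obtain the lower bound of [10] from a condition on the root alone (Theorem 2). Next, (1.1) is the only relation between $\kappa(g_1)$ and $\kappa(g_2)$, and divisible densities and their roots supply all the examples (Theorem 3). Finally, for a supersmooth divisible density and its root, the rates can be polynomial and logarithmic, respectively (Theorem 4). We know of no earlier comparison of this kind. Note that (1.1) concerns all $\beta$ at once; we do not claim it at a fixed $\beta$. The examples have extremely heavy tails, and their polynomial rates are determined up to factors $n^{o(1)}$.

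The form of (1.1) is that of Ruzsa's inequalities between $\log(|A+A|/|A|)$ and $\log(|A-A|/|A|)$; see [18], and [11] for entropy versions. Sets whose sums and differences behave very differently are constructed in [17]. We do not use these results, but we borrow several other ideas:

- The lower bounds rest on Assouad's method [1], as in [7] and [10].
- Convex duality between linear estimators and lower bounds is used for functionals in [5] and [15].
- Our building block in Section 4 is a finite analogue of the measures with independent powers behind the Wiener–Pitt phenomenon [16, Chapter 5].
- That a fraction of uncontaminated observations restores fast rates is known from [9].

## 2 Risk bounds for general error densities

The letter $c$ stands for positive constants, not always the same, which are independent of $n$, $f$, $\omega$ and $N$. We write $\|\mu\|$ for total variation, $\mu^-$ for reflection and $|\cdot|$ for the Euclidean norm. The frequency $\omega$ always runs through the powers of two with $\omega\ge4$, and $B_\omega=\{t\mid\omega/2\le|t|\le2\omega\}$.

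Fix an even Schwartz function $V$ with $1_{[-1,1]}\le\Psi_V\le1_{[-2,2]}$, and set
$$V_\omega(x)=\omega V(\omega x),\qquad\Delta_\omega=V_\omega-V_{\omega/2},\qquad\Gamma_\omega=V_{2\omega}-V_{\omega/4}.$$
Let $\mathcal L_\omega$ be the space of real integrable functions whose transforms vanish outside $B_\omega$. Then $\Delta_\omega\in\mathcal L_\omega$. Every $u\in\mathcal L_\omega$ integrates to zero and satisfies $u=\Gamma_\omega*u$.

Let $\varphi$ be the standard Cauchy density. For every Schwartz function $\chi$,
$$\sum_{r=1}^{\omega}|\chi(\omega x-2\pi r)|\le c\,\varphi(x).\tag{2.1}$$
Indeed, the sum is bounded, and for $|x|>4\pi$ each term is at most $c(\omega x)^{-2}$.

Our estimators invert $C_g$ only near the data. Call $e=(e_1,\dots,e_m)$ an *$N$-system* if $m\le N$ and the $e_i$ are real orthonormal functions that vanish outside a common union of at most $N$ unit intervals. Let $M_g(\omega,N)$ be the infimum of all $M$ such that every $N$-system $e$ admits a Borel function $\psi:\mathbb R\to\mathbb R^m$ with
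$$\sup_y|\psi(y)|\le M,\qquad\sup_x|(g^-*\psi)(x)-(\Delta_\omega*e)(x)|\le1/N.\tag{2.2}$$
This quantity is nondecreasing in $N$. Observe that $(g^-*\psi)(x)=E\psi(x+\epsilon_1)$.

**Proposition 1** *Let $\Psi_g$ have no zeros. For large $n$ and all powers of two $2\le\omega_1\le\omega_2\le n$,*
$$R_n(g,\beta)\le c\,\omega_2^{1-2\beta}+\frac cn\Big[\omega_2+\int_0^{2\omega_1}|\Psi_g|^{-2}+\Big(\sum_{\omega_1<\omega\le\omega_2}M_g(\omega,n^5)\Big)^2\Big].$$

**Proof.** We have $\|f-V_{\omega_2}*f\|_2^2\le c\omega_2^{1-2\beta}$. The deconvoluting kernel estimator with kernel $V_{\omega_1}$ is unbiased for $V_{\omega_1}*f$, and its integrated variance is at most $cn^{-1}\int_0^{2\omega_1}|\Psi_g|^{-2}$. It remains to estimate
$$F=(V_{\omega_2}-V_{\omega_1})*f=\sum_{\omega_1<\omega\le\omega_2}\Delta_\omega*f.$$

Let $A$ be the union of the intervals $[k,k+1)$, $k\in\mathbb Z$, that meet $[Y_j-n,Y_j+n]$ for some $j\le n/2$. Cut each of them into $n^2$ equal pieces. The normalized indicators of the pieces form an $n^5$-system $e$. If $\Pi$ is the projection on its span, Poincaré's inequality gives
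$$\|F-\Pi F\|_2^2\le n^{-4}\|F'\|_2^2+\int_{A^c}F^2.$$
The first term is at most $cn^{-4}\omega_2^3\le c\omega_2/n$.

For the second term, put $p(x)=P(|Y_1-x|\le n)$. Once $P(|\epsilon_1|\le n/2)\ge\frac12$, we have $P(|X_1-x|\le n/2)\le2p(x)$. Since $|V_{\omega_2}-V_{\omega_1}|\le c\omega_2\varphi$, it follows that $|F(x)|\le c\omega_2(p(x)+n^{-2})$. Using $\|F\|_1\le c$, we get
$$E\int_{A^c}F^2\le c\omega_2\int|F|\,(p+n^{-2})(1-p)^{\lfloor n/2\rfloor}\le c\omega_2/n.$$

For each of the countably many possible sets $A$, choose functions $\psi_\omega$ as in (2.2), with $N=n^5$ and $M=M_g(\omega,n^5)+1$. Let $\psi$ be their sum over $\omega_1<\omega\le\omega_2$. Conditionally on $A$, the mean of $\psi(Y_n)$ lies within $n^{-4}$ of $\int Fe$, the coefficient vector of $\Pi F$. So the average of $\psi(Y_j)$ over $j>n/2$ estimates this vector with mean squared error at most $cn^{-1}\sup|\psi|^2+n^{-8}$. Adding the errors proves the claim. ■

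The choice $\omega_1=\omega_2$ recovers $R_n(g,\beta)=O(r_n(\beta,\eta))$ for every $g\in\mathcal E_\eta$. We turn to lower bounds.

**Proposition 2** *Let $u_1,\dots,u_m\in\mathcal L_\omega$. Suppose that there are positive numbers $b_i,B,D$ and probability measures $w_1,w_2$ such that*

a. $\sum x_i^2b_i\le\|\sum x_iu_i\|_2^2\le D\sum x_i^2b_i$ *for all $x\in\mathbb R^m$,*

b. $\sum|u_i|\le B\,\varphi*w_1$,

c. $\int(g*u_i)^2/(\varphi*w_2)\le D$ *for all $i$.*

*Put $Q=\sum b_i$. Then, with $c$ depending only on $g,\beta,a,\omega_0$ and $D$,*
$$R_n(g,\beta)\ge c\min\{Q/n,\ Q/B^2,\ \omega^{1-2\beta}\}.$$

**Proof.** Choose a Cauchy density $\varphi_0$ with scale so large that $\varphi_0\in\mathcal F^{\beta,a/4}$. Then $\varphi_0\ge c\varphi$ and $g*\varphi_0\ge c\varphi$. Moreover, $f_0=\varphi_0*(w_1+w_2)/2$ belongs to $\mathcal F^{\beta,a/4}$. For $\Theta\in\{-1,1\}^m$ set
$$f_\Theta=f_0+\delta\sum\Theta_iu_i,\qquad\delta^2=c_1\min\{n^{-1},B^{-2},\omega^{1-2\beta}/Q\},$$
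with $c_1$ small.

By b., $f_\Theta\ge f_0/2$, so $f_\Theta$ is a density. The transform of $f_\Theta-f_0$ vanishes beyond $2\omega$. By a., its squared modulus has integral at most $\pi D\delta^2Q\le\frac a4(2\omega)^{1-2\beta}$ over $(0,\infty)$. Hence $f_\Theta\in\mathcal F^{\beta,a}$.

If $\Theta$ and $\Theta'$ differ in one coordinate, c. bounds the $\chi^2$-distance of $g*f_\Theta$ and $g*f_{\Theta'}$ by $c\delta^2\le1/(2n)$. The laws of the two samples then differ by at most $\frac12$ on every event.

Given $\hat f$, let $\hat\Theta$ minimize $\|\hat f-f_\Theta\|_2$. Then
$$\|\hat f-f_\Theta\|_2^2\ge\tfrac14\|f_{\hat\Theta}-f_\Theta\|_2^2\ge\delta^2\sum b_i1\{\hat\Theta_i\ne\Theta_i\}.$$
For uniformly distributed $\Theta$, each of these events has probability at least $\frac14$. Thus $R_n(g,\beta)\ge\delta^2Q/4$. ■

For finite signed measures, write $\mu\equiv\nu$ if $\Psi_\mu=\Psi_\nu$ on $B_\omega$, and put
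$$\|\mu\|_\omega=\inf\{\|\nu\|\mid\nu\equiv\mu\}.$$
This seminorm is submultiplicative under convolution, invariant under reflection, and at most $\|\mu*\Gamma_\omega\|_1$. If $h$ is real, even and continuously differentiable on $\omega/4\le|t|\le4\omega$, then $h$ agrees on $B_\omega$ with the transform of a measure of norm at most
$$c\sup_{\omega/4\le|t|\le4\omega}\big(|h(t)|+\omega|h'(t)|\big).\tag{2.3}$$
To see this, rescale $h\Psi_{\Gamma_\omega}$ and apply $\|v\|_1\le c(\|\Psi_v\|_2+\|\Psi_v'\|_2)$.

**Lemma 1** *If $\Psi_g$ has no zeros, then $R_n(g,\beta)\ge c\min\{\omega/(n\|g\|_\omega^2),\ \omega^{1-2\beta}\}$.*

**Proof.** Take an even real Schwartz function $\chi$ with $\|\chi\|_2=1$ such that $\Psi_\chi$ is supported in $\frac12\le|t|\le2$ and $\sum_{k\in\mathbb Z}|\Psi_\chi(t+k)|^2$ is constant. The functions $\chi_r(x)=\omega^{1/2}\chi(\omega x-2\pi r)$, $1\le r\le\omega$, are orthonormal and lie in $\mathcal L_\omega$. They satisfy
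$$\sum_r|\chi_r|\le c\omega^{1/2}\varphi,\qquad\int\chi_r^2/\varphi\le c.\tag{2.4}$$

Choose $\mu\equiv g$ with $\|\mu\|\le2\|g\|_\omega$. The Cauchy–Schwarz inequality gives
$$(g*\chi_r)^2=(\mu*\chi_r)^2\le(|\mu|*\varphi)\,\big(|\mu|*(\chi_r^2/\varphi)\big).$$
So Proposition 2 applies to $u_r=\chi_r/\|\mu\|$, with $w_1$ the unit mass at zero, $w_2=|\mu|/\|\mu\|$, $Q=\omega/\|\mu\|^2$ and $B^2=cQ$. ■

## 3 Minimax result for errors with a common root

We first show that when local inversion is expensive, there are perturbations with large total squared norm and bounded Fisher information.

**Proposition 3** *Let $g\in\mathcal E_\eta$, $N\ge\omega$ and $0<M<M_g(\omega,N)$. Then there are $u_1,\dots,u_m\in\mathcal L_\omega$, with $m\le N$, such that*
$$\sum\|u_i\|_2^2\ge cM^2,\qquad\sum\|u_i\|_1\le cN^{\eta+4}.\tag{3.1}$$
*There is also a density $w$ such that all $g*u_i$ vanish where $w$ does, and*
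$$\int\frac{(\sum x_i\,g*u_i)^2}{w}\le|x|^2,\qquad x\in\mathbb R^m.\tag{3.2}$$

**Proof.** Take an $N$-system $e$ for which (2.2) has no solution. In the space $C_0(\mathbb R,\mathbb R^m)$, consider the set
$$\{g^-*\psi+\phi\mid\psi,\phi\in C_0,\ \sup|\psi|\le M,\ \sup|\phi|<1/N\}.$$
It is open and convex, and it does not contain $\Delta_\omega*e$. By the theorems of Hahn–Banach and Riesz, some nonzero $\mathbb R^m$-valued measure $\mu$ satisfies
$$\int(\Delta_\omega*e)\cdot d\mu\ge M\|g*\mu\|+\|\mu\|/N.$$
Therefore $v=\Delta_\omega*\mu$ is nonzero, and
$$\int e\cdot v\ge cM\int|g*v|+\frac cN\int|v|.\tag{3.3}$$

Since $\Psi_g$ has no zeros, we may normalize $v$ so that $w=|g*v|$ is a density. Then $|\Psi_{v_i}|\le1_{B_\omega}/|\Psi_g|$, and hence $\int e\cdot v\le\sum\|v_i\|_2\le cN\omega^{\eta+1/2}$. By (3.3), $\int|v|\le cN^{\eta+3}$.

The matrix
$$H=\int\frac{(g*v)(g*v)^t}{w}+\frac1mI$$
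has trace 2. Set $u=H^{-1/2}v$. Then (3.2) holds, and $\sum\|u_i\|_1\le m\int|v|\le cN^{\eta+4}$. Finally, by (3.3) and the orthonormality of $e$,
$$cM\le\int(H^{1/2}e)\cdot u\le\Big(2\sum\|u_i\|_2^2\Big)^{1/2}.\qquad■$$

Convolving these perturbations with their reflections removes the phase of $\Psi_g$. This leads to the main lower bound.

**Theorem 1** *Let $g_1,g_2\in\mathcal E_\eta$ with $|\Psi_{g_1}|=|\Psi_{g_2}|$, and let $\eta/2\le\kappa\le\eta$. If*
$$\limsup_{n\to\infty}R_n(g_1,\beta)/r_n(\beta,\kappa)>0$$
*for some $\beta>\frac12$, then for all sufficiently large $\beta'$*
$$\limsup_{n\to\infty}R_n(g_2,\beta')/r_n(\beta',2\kappa-\eta)>0.$$
*Consequently, (1.1) holds for every such pair $g_1,g_2$.*

**Proof.** We claim that, for some $p\ge1$ and some $c>0$,
$$M_{g_1}(\omega,\omega^p)>c\,\omega^{\kappa+1/2}\quad\text{for infinitely many }\omega.\tag{3.4}$$
Otherwise $M_{g_1}(\omega,\omega^p)=o(\omega^{\kappa+1/2})$ for every $p$. Fix $L>1$ and apply Proposition 1 with
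$$L\le\omega_2\,n^{-1/(2(\beta+\kappa))}<2L,\qquad\omega_1\asymp\omega_2^{1/(2\eta+1)}.$$
For a suitable $p$ we have $n^5\le\omega_1^p$ eventually, so the square bracket in Proposition 1 is $o(\omega_2^{2\kappa+1})$. Thus the limit superior in the hypothesis is at most $cL^{1-2\beta}$. Letting $L\to\infty$ gives a contradiction.

For $\omega$ as in (3.4), take $u_i$ and $w$ from Proposition 3, applied to $g_1$ with $N=\omega^p$. Define
$$v_{ij}=g_2^-*u_i*u_j^-\in\mathcal L_\omega,\qquad Q=\sum_{i,j}\|v_{ij}\|_2^2,\qquad\kappa'=2\kappa-\eta.$$
With $S=\sum|\Psi_{u_i}|^2$, we have $2\pi Q=\int|\Psi_{g_2}|^2S^2$. By (3.1) and the Cauchy–Schwarz inequality,
$$c\,\omega^{4\kappa+2}\le\Big(\int S\Big)^2\le2\pi Q\int_{B_\omega}|\Psi_{g_2}|^{-2}.$$
It follows that
$$Q\ge c\,\omega^{2\kappa'+1}.\tag{3.5}$$

Next we bound the information. Since $g_2*g_2^-=g_1*g_1^-$,
$$g_2*v_{ij}=(g_1*u_i)*(g_1*u_j)^-.$$
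Let $Z,Z'$ be independent with density $w$. Put $\tilde w=w*w^-$ and $s_i=(g_1*u_i)/w$. By (3.2), the Gram matrix of the variables $s_i(Z)$ has norm at most one. The same holds for its tensor square, which is the Gram matrix of the variables $s_i(Z)s_j(Z')$. Moreover,
$$E\big(s_i(Z)s_j(Z')\mid Z-Z'=y\big)=(g_2*v_{ij})(y)/\tilde w(y).$$
Conditional expectation is a contraction, so
$$\int\frac{(\sum x_{ij}\,g_2*v_{ij})^2}{\tilde w}\le\sum x_{ij}^2.\tag{3.6}$$

The density $\tilde w$ may be rough, whereas Proposition 2 requires the weight $\varphi*\tilde w$. We therefore pass to the translates
$$v_{ijr}=\omega^{-1/2}v_{ij}(\cdot-2\pi r/\omega),\qquad1\le r\le\omega.$$
Their squared norms still add up to $Q$. Given coefficients $x_{ijr}$, write $F_r=\sum_{i,j}x_{ijr}\,g_2*v_{ij}$ and $\Gamma_{\omega,r}=\Gamma_\omega(\cdot-2\pi r/\omega)$. Then
$$F:=\sum x_{ijr}\,g_2*v_{ijr}=\omega^{-1/2}\sum_r\Gamma_{\omega,r}*F_r,$$
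and
$$F^2\le\Big(\frac1\omega\sum_r|\Gamma_{\omega,r}|*\tilde w\Big)\Big(\sum_r|\Gamma_{\omega,r}|*\frac{F_r^2}{\tilde w}\Big).$$
By (2.1), the first factor is at most $c\,\varphi*\tilde w$. Together with (3.6), this gives
$$\int F^2/(\varphi*\tilde w)\le c\sum x_{ijr}^2.\tag{3.7}$$

Apply to the family $(v_{ijr})$ an orthogonal matrix that diagonalizes its Gram matrix in $L_2(\mathbb R)$, and discard zero functions. This preserves $Q$ and (3.7). So conditions a. and c. of Proposition 2 hold for $g_2$, with $D$ independent of $\omega$.

The family has at most $\omega^{2p+1}$ members. By (3.1), the sum of their $L_1$-norms is bounded by a fixed power of $\omega$. Also, $|u|\le|\Gamma_\omega|*|u|\le c\omega\,\varphi*|u|$ for every $u\in\mathcal L_\omega$. Hence b. holds with $B=\omega^q$ for some fixed $q\ge1$.

Now let $\beta'\ge q$ and $n=\lceil\omega^{2(\beta'+\kappa')}\rceil$, so that $n\ge B^2$. Proposition 2 and (3.5) yield
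$$R_n(g_2,\beta')\ge c\,\omega^{1-2\beta'}\ge c\,r_n(\beta',\kappa')$$
for infinitely many $n$. This proves the first assertion.

If $\kappa(g_1)>\eta/2$, the hypothesis holds for every $\kappa\in(\eta/2,\kappa(g_1))$, and so $\kappa(g_2)\ge2\kappa(g_1)-\eta$. If $\kappa(g_1)\le\eta/2$, this inequality is trivial. Exchanging $g_1$ and $g_2$ completes the proof of (1.1). ■

When the root is regular, the factor $g^-$ used above gives a lower bound for all large $n$ and an explicit range of $\beta$. The phase of $\Psi_g$ is unrestricted.

**Theorem 2** *Let $g\in\mathcal E_\eta$. Suppose that $|\Psi_g|$ is continuously differentiable for large $t$, and that $|\Psi_g|$ and its derivative are $O(t^{-\eta})$. Then $R_n(g,\beta)\asymp r_n(\beta,\eta)$ for every $\beta\ge\eta+\frac12$.*

**Proof.** Only the lower bound needs proof. Take $\omega\asymp n^{1/(2(\beta+\eta))}$ and $u_r=\omega^{2\eta}g^-*\chi_r$, with $\chi_r$ as in (2.4). In Proposition 2, condition a. holds with $b_r=c\omega^{2\eta}$, and b. holds with $w_1=g^-$ and $B=c\omega^{2\eta+1/2}$.

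The transform of $g*u_r$ is $\omega^{2\eta}|\Psi_g|^2\Psi_{\chi_r}$. By (2.4), this function and its derivative are bounded in $L_2$. So c. holds with $w_2$ the unit mass at zero. Finally, $Q/n\asymp\omega^{1-2\beta}$ and $Q/B^2\asymp\omega^{-2\eta}\ge\omega^{1-2\beta}$. ■

## 4 Divisible error densities

We now show that (1.1) cannot be improved. Consider a variable $\tau_j\pm\Lambda^j$, with a random index $j$, a random sign, small shifts $\tau_j$ and a large base $\Lambda$. The coarse position of a sum of two copies typically reveals the pair of indices $\{j,j'\}$, and with it the fine shift $\tau_j+\tau_{j'}$. For a difference it reveals the same pair, but leaves the sign of the fine shift $\pm(\tau_j-\tau_{j'})$ undecided. After many convolutions, the sum can still be removed from an observation, while the difference acts as a smooth error.

For a finitely supported law $\sigma$ and $Z\sim\sigma$, put
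$$s(\sigma)=\min_{S\subset\operatorname{supp}\sigma}\ \sup_I\ P\big(Z\notin S,\text{ or }Z-z\in I\text{ for some }z\in S\setminus\{Z\}\big),$$
where $I$ runs through the closed unit intervals. If $\sigma_1$ is supported in $[-d,d]$ for a positive integer $d$, then
$$s(\sigma_1*\sigma_2)\le s(\sigma_1)+5d\,s(\sigma_2).\tag{4.1}$$
To see this, take $S=S_1+S_2$. The relation $Z_1+Z_2-z_1-z_2\in I$ places $Z_2-z_2$ in a fixed interval of length $4d+1$. Outside the exceptional events, this forces first $z_2=Z_2$ and then $z_1=Z_1$.

**Lemma 2** *For every $\delta\in(0,1)$ there is a finitely supported law $\theta$ with*

a. $|\Psi_\theta(t)|\le\delta$ *for $1\le|t|\le1/\delta$,*

b. $\|\theta*\theta^-\|_\omega\le\delta$ *for $4\le\omega\le1/\delta$,*

c. $s(\theta^{*k})\le\delta$ *for $1\le k\le1/\delta$.*

**Proof.** We choose large integers $T$, $L\ge8/\delta$ and $\Lambda$, in this order. Let $\tau_j=\pi j/L$, let $\nu$ be uniform on the $2L$ points $\tau_j\pm\Lambda^j$, $1\le j\le L$, and set $\theta=\nu^{*T}$.

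For $1\le|t|\le L/2$, summing a geometric series gives $|L^{-1}\sum_je^{2it\tau_j}|\le\frac12$. For these $t$ we therefore have
$$\frac1L\sum_j\cos^2(t\tau_j-y)\le\frac34,\qquad y\in\mathbb R.\tag{4.2}$$

a. We have $\Psi_\nu(t)=L^{-1}\sum_je^{it\tau_j}\cos(t\Lambda^j)$. With $y=\arg\Psi_\nu(t)$, (4.2) gives
$$|\Psi_\nu(t)|\le\frac1L\sum_j|\cos(t\tau_j-y)|\le(3/4)^{1/2}.$$
So a. holds for large $T$.

b. The measure $\nu*\nu^-$ is the law of $\tau_j-\tau_{j'}\pm\Lambda^j\pm\Lambda^{j'}$, with independent uniform indices and signs. Exchanging the two indices, together with their signs, reverses $\tau_j-\tau_{j'}$ and preserves the rest. We may therefore multiply $\tau_j-\tau_{j'}$ by a further independent sign.

It follows that $\theta*\theta^-$ is a mixture of translates of random laws $\mu$ on $[-\pi T,\pi T]$ with
$$\Psi_\mu(t)=\prod_{r=1}^T\cos\big(t(\tau_{j_r}-\tau_{j_r'})\big).$$
By (4.2) and Parseval's identity, $E\|\mu*\Gamma_\omega\|_2^2\le c\omega(3/4)^T$. Splitting the integral at $|x|=5T$, we obtain
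$$\|\theta*\theta^-\|_\omega\le E\|\mu*\Gamma_\omega\|_1\le c\big(T\delta^{-1}(3/4)^T\big)^{1/2}+\int_{|x|>T}|\Gamma_\omega|.$$
The last term is at most $c/T$. So b. holds for large $T$, whatever $L$ and $\Lambda$ are.

c. Put $p=kT\le T/\delta$. Let $S$ consist of the points
$$z(\ell)=\sum_j(|\ell_j|\tau_j+\ell_j\Lambda^j),$$
where $\ell\in\{-1,0,1\}^L$ has exactly $p$ nonzero entries. With probability at least $1-p^2/L$, the $p$ indices drawn for $Z\sim\nu^{*p}$ are distinct, and then $Z=z(\ell)\in S$.

Take $\Lambda>2\pi T/\delta+5$. If $z(\ell)-z(\ell')\in I$, then $\sum_j(\ell_j-\ell'_j)\Lambda^j$ is a multiple of $\Lambda$ within distance $\pi p$ of $I$. Hence $I$ determines this number, and also its digit vector $x=\ell-\ell'\in\{-2,\dots,2\}^L$.

If $x\ne0$, the supports of $\ell$ and $x$ must meet, since otherwise $\ell'=\ell-x$ would have more than $p$ nonzero entries. The support of $x$ has at most $2p$ elements, so the two supports meet with probability at most $2p^2/L$. Thus $s(\theta^{*k})\le3p^2/L$, which is at most $\delta$ for large $L$. ■

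We assemble $\zeta$ from these blocks. Fix $0\le\lambda\le\tilde\lambda\le\eta/2$. Let $\zeta_0$ be the symmetrized gamma density with transform $\Psi_0(t)=(1+t^2)^{-\eta/4}$, and put $K_j=2^{2^{12j}}$.

Choose $\theta_1,\theta_2,\dots$ successively from Lemma 2, with parameters
$$\delta_l=\frac{\Psi_0(4^l)}{4K_ld_l}.$$
Here $d_l$ is the least positive integer that bounds the number of atoms, and the absolute values of the atoms, of every law $\theta_1^{*n_1}*\dots*\theta_{l-1}^{*n_{l-1}}$ with $0\le n_i\le4K_l$. The sequence $(\delta_l)$ is decreasing.

Let $k_j$ be the even density with transform $e^{-t^2/4^j}(1-|t|/4^j)_+$. For a small $q>0$ and $j\ge1$, define
$$\rho_j=\theta_j*\theta_{j+1}*\dots*\theta_{K_j},\qquad q_j=qj^{-2}2^{-\lambda(j-\sqrt j)},\qquad\tilde q_j=qj^{-2}2^{-\tilde\lambda(j-\sqrt j)},$$
and set
$$\alpha=\sum_{j\ge1}q_j\,k_j*\rho_j,\qquad\tilde\alpha=\sum_{j\ge1}\tilde q_j\,k_j*\rho_j,\qquad\zeta=q_0\zeta_0+\alpha+\tilde\alpha^-,\tag{4.3}$$
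where $q_0$ makes $\zeta$ a density.

The transform of $k_j*\rho_j$ vanishes for $|t|\ge4^j$. For $1\le|t|\le4^j$, its modulus is at most $\delta_j\le\Psi_0(t)$. It is therefore bounded by $\Psi_0/\Psi_0(1)$ everywhere, and
$$\sup_t|\Psi_\zeta(t)/\Psi_0(t)-1|\le cq.\tag{4.4}$$

Call a quantity *negligible* if it is $O(\exp(-c\omega^6))$ as $\omega\to\infty$. Let $j_0$ be the least index with $4^{j_0}>\omega/2$, and let $l_0=K_{j_0}$. Then $1/l_0$ is negligible. The terms of the sums in (4.3) fall into three groups:

- For $j<j_0$ we have $k_j\equiv0$.
- For $j_0\le j\le l_0$, the law $\rho_j$ has the factor $\theta_{l_0}$, and $\|\theta_{l_0}*\theta_{l_0}^-\|_\omega\le\delta_{l_0}\le1/l_0$.
- The terms with $j>l_0$ have total weight at most $c/l_0$.

Consequently,
$$\|\alpha*\alpha^-\|_\omega,\quad\|\rho_j*\alpha^-\|_\omega,\quad\|\rho_j*\tilde\alpha^-\|_\omega\quad\text{are negligible, uniformly in }j_0\le j\le l_0.\tag{4.5}$$

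**Proposition 4** *Let $g=\zeta*\zeta$, $\gamma=\zeta*\zeta^-$ and $N=\exp(\omega^3)$. As $\omega\to\infty$,*
$$M_g(\omega,N)\le\omega^{2\lambda+1/2+o(1)},\qquad M_\gamma(\omega,N)\le\omega^{\lambda+\tilde\lambda+1/2+o(1)}.$$

**Proof.** We first use a truncated Neumann series to turn the error into a power of a single $\rho_j$. Write $\omega=2^m$ and $j=m-b$, with a constant integer $b$ to be chosen. For large $\omega$ we have $j_0\le j\le l_0$.

By (2.3), there are measures $U_1$ and $U_2$ whose transforms on $B_\omega$ are $e^{t^2/4^j}$ and $(1-|t|/4^j)^{-1}$. For large $\omega$ their norms are bounded, and the bound for $U_2$ does not depend on $b$. Set $U=U_1*U_2$, so that $\Psi_U\Psi_{k_j}=1$ on $B_\omega$.

Let $G_i$ be the normal law with transform $e^{-t^2/4^i}$, and let $p=\tilde\lambda+3$. By (2.3),
$$\|k_i\|_\omega\le\|G_i\|_\omega\le\min\{1,c(2^i/\omega)^p\},\qquad\|\zeta_0\|_\omega\le c\omega^{-\eta/2}.\tag{4.6}$$
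For $i<j$ we have $4^{-i}-4^{-j}\ge4^{-i-1}$, and hence $\|U*k_i\|_\omega\le\|U_2\|\,\|G_{i+1}\|_\omega$. Also $q_i/q_j\le2^{(p-1)(j-i)}$. Therefore
$$\sum_{i<j}\frac{q_i}{q_j}\|U*k_i\|_\omega\le c\,2^{-p(b-1)}\le\frac14$$
for a suitable $b$, which we now fix. Furthermore, $\|\zeta_0\|_\omega/q_j\le cj^22^{-\eta\sqrt j/2}\to0$. For large $\omega$ there is thus a measure $D$ with $\|D\|\le\frac12$ and
$$q_j^{-1}U*\zeta\equiv\rho_j+D+q_j^{-1}U*(\tilde\alpha^-+\alpha_{>j}),$$
where $\alpha_{>j}$ collects the terms of $\alpha$ with index above $j$.

With $K=K_j$, define
$$W=q_j^{-1}U*\sum_{k=0}^{K-1}\rho_j^{*(K-k)}*(-D)^{*k}.$$
Then $\|W\|\le c/q_j$. The sum telescopes on convolution with $\rho_j+D$, and we find
$$W*\zeta\equiv\rho_j^{*(K+1)}-\rho_j*(-D)^{*K}+W*\tilde\alpha^-+W*\alpha_{>j}.$$
The second term has norm at most $2^{-K}$. The third has negligible seminorm by (4.5), because every term of $W$ has the factor $\rho_j$. In the fourth, each $\rho_i$ with $i>j$ has the factor $\theta_{K_i}$, whose transform is at most $\delta_{K+1}$ in modulus on $B_\omega$. Thus
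$$W*\zeta\equiv\rho_j^{*(K+1)}+\mu_1+\mu_2,\tag{4.7}$$
where
$$\|\mu_1\|\text{ is negligible},\qquad\|\mu_2\|\le\omega^c,\qquad\sup_{B_\omega}|\Psi_{\mu_2}|\le\omega^c\delta_{K+1}.\tag{4.8}$$

Since $\zeta^-=q_0\zeta_0+\tilde\alpha+\alpha^-$, the same argument, with the same $b$, gives a measure $\tilde W$ with $\|\tilde W\|\le c/\tilde q_j$ such that $\tilde W*\zeta^-$ has the form (4.7). Let $(h,H)$ be either $(g,W*W)$ or $(\gamma,W*\tilde W)$. Multiplying two relations of the form (4.7) gives
$$H*h\equiv\sigma+\mu_1+\mu_2,\qquad\sigma=\rho_j^{*(2K+2)},\tag{4.9}$$
with new measures $\mu_1,\mu_2$ that again satisfy (4.8).

It remains to invert $\sigma$ locally. For $l\ge j$ we have $2K+2\le4K_l\le1/\delta_l$. By (4.1) and Lemma 2c,
$$s(\sigma)\le\sum_{l\ge j}5d_l\delta_l\le c/K_j,$$
which is negligible. Let $S$ attain the minimum in the definition of $s(\sigma)$. Its cardinality is at most $d_{K+1}$, so $\delta_{K+1}\operatorname{card}S$ is negligible too.

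Let $e$ be an $N$-system and $\tilde e=\Gamma_\omega*e$. Let $A$ be the set of points within distance $N^2$ of the intervals that carry $e$. It is covered by $cN^3$ unit intervals. Bessel's inequality gives $|\tilde e|\le c\omega^{1/2}$ everywhere. Outside $A$ it gives
$$|\tilde e|^2\le\int_{|y|>N^2}\Gamma_\omega^2\le cN^{-4}.$$

Define $\psi_0(y)=\tilde e(y-z)$, where $z$ is the least point of $S$ with $y-z\in A$, and $\psi_0(y)=0$ if there is no such point. Fix $x$ and let $Z\sim\sigma$. Outside an event of probability at most $cN^3s(\sigma)$, we have $Z\in S$, and no other $z\in S$ satisfies $x+Z-z\in A$. In that case $\psi_0(x+Z)=\tilde e(x)1_A(x)$. Hence
$$\sup|\sigma^-*\psi_0-\tilde e|=o(1/N).$$

Finally, put $\psi=\Delta_\omega*H^-*\psi_0$. By (4.9),
$$h^-*\psi=\Delta_\omega*(\sigma+\mu_1+\mu_2)^-*\psi_0.$$
The term with $\sigma$ is uniformly within $o(1/N)$ of $\Delta_\omega*\tilde e=\Delta_\omega*e$. The term with $\mu_1$ is negligible. So is the term with $\mu_2$, since it is bounded by
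$$\|\Delta_\omega*\mu_2\|_2\,\|\psi_0\|_2\le\omega^c\,\delta_{K+1}\,(N^3\operatorname{card}S)^{1/2}.$$
Thus (2.2) holds for $h$ and large $\omega$, with $M=c\omega^{1/2}\|H\|$. The claim follows from $1/q_j=\omega^{\lambda+o(1)}$ and $1/\tilde q_j=\omega^{\tilde\lambda+o(1)}$. ■

**Theorem 3** *Let $\eta>0$, $\delta\in(0,1)$ and $0\le\kappa_+\le\kappa_-\le(\eta+\kappa_+)/2$. There is a density $\zeta$ with*
$$\sup_t\big|(1+t^2)^{\eta/4}\Psi_\zeta(t)-1\big|\le\delta$$
*such that, for every $\beta>\frac12$,*
$$R_n(\zeta*\zeta,\beta)=r_n(\beta,\kappa_+)\,n^{o(1)},\qquad R_n(\zeta*\zeta^-,\beta)=r_n(\beta,\kappa_-)\,n^{o(1)}.$$

**Proof.** Use (4.3) with $\lambda=\kappa_+/2$ and $\tilde\lambda=\kappa_--\kappa_+/2$. For small $q$, (4.4) gives the assertion about $\Psi_\zeta$. Let $\kappa$ denote $\kappa_+$ for $g$ and $\kappa_-$ for $\gamma$.

For the upper bounds, apply Proposition 1 with $\omega_2\asymp n^{1/(2(\beta+\kappa))}$ and with $\omega_1$ the least power of two such that $\omega_1^3\ge5\ln n$. The integral there is $n^{o(1)}$. By Proposition 4, the sum is at most $\omega_2^{\kappa+1/2+o(1)}$.

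For the lower bounds, summing (4.6) against the weights gives
$$\|\alpha\|_\omega\le\omega^{-\lambda+o(1)},\qquad\|\zeta-\alpha\|_\omega\le\omega^{-\tilde\lambda+o(1)}.$$
Hence $\|g\|_\omega\le\omega^{-\kappa_++o(1)}$. By (4.5),
$$\|\gamma\|_\omega\le\|\alpha*\alpha^-\|_\omega+2\|\alpha\|_\omega\|\zeta-\alpha\|_\omega+\|\zeta-\alpha\|_\omega^2\le\omega^{-\kappa_-+o(1)}.$$
Lemma 1 with $\omega\asymp n^{1/(2(\beta+\kappa))}$ completes the proof. ■

In this example, $\kappa(\zeta*\zeta)=\kappa_+$ and $\kappa(\zeta*\zeta^-)=\kappa_-$. Taking the two densities in either order and using Theorem 1, we obtain the full range of possibilities.

**Corollary** *As $g_1,g_2$ run through the pairs in $\mathcal E_\eta$ with $|\Psi_{g_1}|=|\Psi_{g_2}|$, the values of $(\kappa(g_1),\kappa(g_2))$ are exactly the points of $[0,\eta]^2$ that satisfy (1.1). The same holds if we require $|\Psi_{g_1}(t)|\asymp(1+|t|)^{-\eta}$.*

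For illustration, take $\eta=2$ and $\beta=\frac52$. The double exponential error has the minimax rate $n^{-4/9}$. With $\kappa_+=0$ and $\kappa_-=1$, we obtain errors $Z_1+Z_2$ and $Z_1-Z_2$ whose characteristic functions lie everywhere within one percent of the double exponential one. Their minimax rates are $n^{-4/5+o(1)}$ and $n^{-4/7+o(1)}$.

In all our examples the difference is at least as hard as the sum. We do not know whether $\kappa(\zeta*\zeta^-)<\kappa(\zeta*\zeta)$ is possible.

## 5 Supersmooth error densities

By Theorem 1, the root of a smooth error decides whether the classical exponent can be improved for all $\beta$. The corresponding statement for the logarithmic rate of [10, Theorem 4] is false.

**Theorem 4** *Let $0<\xi\le2$ and $\delta\in(0,1)$. There is a density $\zeta$ with*
$$\sup_t\big|e^{|t|^\xi/2}\Psi_\zeta(t)-1\big|\le\delta$$
*such that, for every $\beta>\frac12$,*
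$$R_n(\zeta*\zeta,\beta)=n^{-\frac{2\beta-1}{2\beta}+o(1)},\qquad R_n(\zeta*\zeta^-,\beta)\asymp(\ln n)^{\frac{1-2\beta}{\xi}}.$$

**Proof.** Carry out the construction (4.3) with the symmetric stable density $\zeta_0$ whose transform is $\Psi_0(t)=e^{-|t|^\xi/2}$. Take $\lambda=\tilde\lambda=0$ and omit the term $\tilde\alpha^-$. The proofs of (4.4) and (4.5) use only that $\Psi_0$ is even, positive and decreasing on $(0,\infty)$, so both statements remain valid. By (2.3), $\|\zeta_0\|_\omega=O(\exp(-c\omega^\xi))$.

Consider first $g=\zeta*\zeta$. The proof of Proposition 4 for $g$ does not use $\tilde W$. It requires of $\zeta_0$ only that $\|\zeta_0\|_\omega/q_j\to0$, which holds here. Hence $M_g(\omega,\exp(\omega^3))\le\omega^{1/2+o(1)}$. Choose $\omega_1$ and $\omega_2$ as in the proof of Theorem 3, with $\kappa=0$. Since $\xi<3$, we still have $\int_0^{2\omega_1}|\Psi_g|^{-2}=n^{o(1)}$. Proposition 1 gives the upper bound. Lemma 1 and $\|g\|_\omega\le1$ give the lower bound.

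For $\gamma=\zeta*\zeta^-$, (4.5) yields
$$\|\gamma\|_\omega\le\|\alpha*\alpha^-\|_\omega+3\|\zeta_0\|_\omega=O(\exp(-c\omega^\xi)).$$
The lower bound follows from Lemma 1, with $\omega$ the first power of two above a large multiple of $(\ln n)^{1/\xi}$. The upper bound follows from Proposition 1, with $\omega_1=\omega_2$ the last power of two below a small multiple of $(\ln n)^{1/\xi}$. ■
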